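# THE COST OF MONOTONE AND METRIC ADMISSIBILITY IN AGGLOMERATIVE CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Van Ness showed that farthest neighbor is the only Lance and Williams algorithm which is both monotone admissible and metric admissible. The present paper asks what these two conditions cost outside the Lance and Williams family. Cost is measured by the worst ratio, over all metric data and all $k$, of the largest diameter in the algorithm's $k$-clustering to the least value possible. Without admissibility conditions or limits on computing time, the best ratio of a hierarchical algorithm is known to be $3+2\sqrt2\approx5.83$. It is shown that the best ratio of a monotone admissible algorithm is exactly 6, and that it is attained by a metric admissible agglomerative algorithm. If the distance between two clusters is computed only from the distances between their members, one from each, the two conditions force an infinite ratio. If the distances within the two clusters may also be used, a finite ratio is possible. The algorithms given use specified rules for ties; the lower bounds hold for all such rules.

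Clustering admissibility · Monotone admissibility · Metric admissibility · Agglomerative clustering · Cluster diameter · Price of hierarchy

## 1. ADMISSIBLE ALGORITHMS AND CLUSTER DIAMETERS

Monotone admissibility, due to Fisher and Van Ness,$^{(1)}$ requires a clustering to depend only on the ranks of the distances. Metric admissibility$^{(2)}$ requires the distances between clusters to inherit the triangle inequality. Chen and Van Ness$^{(3)}$ proved that the only monotone admissible Lance and Williams algorithms$^{(4)}$ are nearest neighbor and farthest neighbor, and that only the second is metric admissible. They suggested that invariance may therefore be too strong a demand in many applications. The present paper examines whether the loss is caused by the admissibility conditions or by the form of the algorithms.

A data set is a finite set $X$ of points, labeled by positive integers, with a symmetric nonnegative distance function $d$ satisfying $d(x,x)=0$. A hierarchical algorithm starts from single points and combines two clusters at each stage. It is *agglomerative* if it always combines a closest pair under a distance $\delta$ between clusters, where $\delta=d$ on single points and the distance between two clusters stays fixed while both survive. A rule for ties may be part of the algorithm. An *inversion* is a merge at a smaller distance than the preceding merge.

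**Definition 1.** An algorithm is *monotone admissible* if its possible sequences of clusterings are the same for $d$ and $g\circ d$, whenever $g$ is strictly increasing and $g(0)=0$. An agglomerative algorithm is *metric admissible* if $\delta$ is a metric (pseudo-metric) on the clusters of every stage whenever $d$ is a metric (pseudo-metric).

Reference (3) allows $g$ to be applied at any stage. The lower bounds below use only the first stage. In the algorithms constructed below, every computed distance commutes with $g$, so transforming all stored distances at a later stage also has no effect.

**Definition 2.** Let $D_k$ be the largest diameter of a cluster in the algorithm's $k$-clustering, and let $O_k$ be the least value of this quantity over all partitions into $k$ clusters. Let $\rho_k$ be the supremum of $D_k/O_k$ over all metric data sets with more than $k$ points and all permitted resolutions of ties. The *ratio* of the algorithm is $\rho=\sup_k\rho_k$.

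For both nearest and farthest neighbor, $\rho_k$ grows at least linearly in $k$.$^{(5,6)}$ Dasgupta and Long$^{(5)}$ and Charikar *et al.*$^{(7)}$ obtained ratio 8 in polynomial time. Arutyunova and Röglin$^{(8)}$ proved that with unlimited time the best ratio is $3+2\sqrt2$. These algorithms compare distances with a geometric sequence of thresholds, so they use more than ranks.

Rank-based methods have been studied axiomatically$^{(9)}$ and for the recovery of planted hierarchies.$^{(10)}$ Burkhardt *et al.*$^{(11)}$ bound the cost of a single clustering when each point supplies only its own ranking of the others. None of these works determines the ratio of Definition 2 under monotone admissibility.

**Definition 3.** An agglomerative algorithm is *local* if $\delta(A,B)$ is a function of the distances among the points of $A\cup B$. It is a *between-cluster algorithm* if $\delta(A,B)$ is a function of the matrix $(d(a,b))_{a\in A,\,b\in B}$ alone. In both cases the function may depend on the labels in $A$ and in $B$.

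Locality is the kind of restriction placed on linkage functions by Ackerman and Ben-David.$^{(12)}$ Farthest neighbor and Hausdorff linkage$^{(13)}$ are between-cluster algorithms satisfying both admissibility conditions. The results are summarized in Table 1.

Table 1. Best ratio of a monotone and metric admissible agglomerative algorithm

| Class of algorithms | Best ratio | Source |
|---|---|---|
| Lance and Williams | infinite | References (3) and (6) |
| Between-cluster | infinite | Theorem 15 |
| Local | between 6 and 128 | Theorems 7 and 20 |
| Unrestricted | exactly 6 | Theorem 7 |

Both constructions use a substitute for doubling a distance. For $S\subseteq X$ and $t\ge0$, put
$$N_S(t)=\max\big(\{t\}\cup\{d(x,z): x,y,z\in S,\ d(x,y)\le t,\ d(y,z)\le t\}\big). \tag{1}$$
This is nondecreasing in $S$ and $t$, and it commutes with monotone transformations. For pseudo-metric data, $t\le N_S(t)\le 2t$. Composing a neighborhood with itself in place of doubling a radius is a familiar device in metrization theory.$^{(14)}$

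## 2. THE BEST RATIO OF A MONOTONE ADMISSIBLE ALGORITHM

**Lemma 4.** If a hierarchical algorithm is monotone admissible, then each $\rho_k$ is an integer or is infinite.

*Proof.* Take any metric data set with more than $k$ points and any run of the algorithm. Put $s=O_k>0$ and
$$g(x)=\lceil x/s\rceil+\varepsilon x,\qquad \varepsilon>0.$$
This function is strictly increasing and subadditive, with $g(0)=0$, so $g\circ d$ is a metric. The same clusterings can occur for $g\circ d$, and $D_k$ and $O_k$ become $g(D_k)$ and $g(s)=1+\varepsilon s$. Letting $\varepsilon\to0$ gives $\rho_k\ge\lceil D_k/O_k\rceil$. Thus $\rho_k$ is the supremum of a set of integers. □

The following published result will be combined with Lemma 4.

**Theorem A** [reference (8), Theorem 9 of the arXiv version]. For every $\alpha<3+2\sqrt2$ there is a finite metric space on which every hierarchical clustering has $D_k>\alpha O_k$ for some $k$.

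The upper bound adapts the nesting of optimal partitions in reference (8). The numerical thresholds are replaced by ones derived from (1), and a pairing step is added so that the result can be produced agglomeratively.

Let $t^+$ denote the least distance in the data exceeding $t$. Define
$$t_0=0,\qquad t_{i+1}=\max\{N_X(t_i),\,t_i^+\},$$
stopping when $t_m$ is the largest distance, and put $t_{m+1}=t_m$. Let $P_i$ be a partition of $X$ into as few blocks of diameter at most $t_i$ as possible, chosen by a fixed rule based on labels.

Each single point is its own center. For $i=0,\dots,m$, *phase* $i$ has two steps.

1. While two single-point clusters are within $t_i$ of each other, combine the closest two, breaking ties by labels. The point with the smaller label becomes the center.
2. Clusters whose centers lie in the same block of $P_i$ form a *group*, and are called its *members*. Unite each group, one merge at a time, in any order. By step 1, at most one member of a group $G$ is a single point. The center $p_G$ of the union is that point if it exists, and otherwise the member center with the smallest label.

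The groups depend only on ranks and labels. After phase $i$ there are at most $|P_i|$ clusters, so phase $m$ ends with one cluster.

**Lemma 5.** For metric data, this procedure gives $D_k\le6\,O_k$ for every $k$.

*Proof.* At the start of phase $i$, each point is within $t_i$ of the center of its cluster. This holds for $i=0$ and is preserved by step 1. In step 2 the centers in a group are within $t_i$ of one another. Hence each point of the union is within $N_X(t_i)\le t_{i+1}$ of $p_G$, which completes the induction. Also, any two points of the union are joined by three steps of length at most $t_i$. Every cluster present during phase $i$ therefore has diameter at most $3t_i$.

For metric data there are no merges in phase 0. Suppose the $k$-clustering is produced by a merge in phase $i\ge1$. Then $k<|P_{i-1}|$, so $O_k>t_{i-1}$. Since $O_k$ is a distance in the data, $O_k\ge t_{i-1}^+$. Thus
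$$t_i\le\max\{2t_{i-1},\,t_{i-1}^+\}\le2\,O_k,$$
and $D_k\le3t_i\le6\,O_k$. □

**Lemma 6.** The procedure is carried out by an agglomerative algorithm which is monotone admissible, metric admissible and free of inversions. Ties are resolved in favor of pairs of single points, in order of labels, and otherwise arbitrarily.

*Proof.* Every cluster $C\ne X$ with at least two points that can arise is a union of some, but not all, members of exactly one group $G$. Say that $C$ *belongs to* $G$. If $G$ is a group of phase $i$, put $p(C)=p_G$ and
$$\sigma(C)=\begin{cases}t_i&\text{if some member of $G$ is a single point,}\\ t_{i+1}&\text{otherwise.}\end{cases}$$
For a single point put $p(\{x\})=x$ and $\sigma(\{x\})=0$.

If $A$ and $B$ each have at least two points and belong to the same group of phase $i$, define $\delta(A,B)=t_i$. For all other pairs of distinct clusters define
$$\delta(A,B)=\max\{d(p(A),p(B)),\ \sigma(A),\ \sigma(B)\}. \tag{2}$$
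This distance agrees with $d$ on single points, depends only on the pair, and commutes with monotone transformations.

First it is checked that combining closest pairs follows the procedure. During phase $i$, every distance involving a cluster of two or more points is at least $t_i$. The rule for ties therefore produces step 1.

In step 2, two clusters contained in the same group of phase $i$ are at distance exactly $t_i$. For $i=m$ there are no other pairs. For $i<m$, consider any other pair. If either cluster has $\sigma\ge t_{i+1}$, their distance is at least $t_{i+1}>t_i$. Otherwise $p(A)$ and $p(B)$ are distinct points which were still single at the end of step 1, so $\delta(A,B)\ge d(p(A),p(B))>t_i$. The closest pairs are thus exactly the merges allowed in step 2.

Merges in step 1 of a phase $i\ge1$ occur at nondecreasing distances in $(t_{i-1},t_i]$, and those in step 2 occur at $t_i$. So there are no inversions.

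Finally let $d$ be a pseudo-metric. Formula (2) satisfies the triangle inequality on any three distinct clusters. Suppose instead that two of the three have at least two points and belong to the same group of phase $i$. They are at distance $t_i$ from each other, and at a common distance of at least $t_i$ from the third cluster. The triangle inequality again holds. If $d$ is a metric, all the distances are positive, since phase 0 has no merges. □

**Theorem 7.** Every monotone admissible hierarchical algorithm has ratio at least 6. There is a monotone and metric admissible agglomerative algorithm, without inversions, whose ratio is 6.

*Proof.* Theorem A with $\alpha=5$ gives $\rho_k>5$ for some $k$, and Lemma 4 then gives $\rho_k\ge6$. The second statement follows from Lemmas 5 and 6. □

Finding the partitions $P_i$ is NP-hard, as in reference (8). Replacing them by separated sets, as in references (5) and (7), recovers the polynomial-time bound of those papers under both admissibility conditions.

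**Corollary 8.** There is a polynomial-time monotone and metric admissible agglomerative algorithm, without inversions, whose ratio is at most 8.

*Proof.* Modify step 2 as follows. The remaining single points are more than $t_i$ apart. Extend them greedily, in order of labels, to a maximal set $S_i$ of centers which are more than $t_i$ apart. Assign each cluster to the first point of $S_i$ within $t_i$ of its center. The clusters assigned to one point form a group $G$, and that point is $p_G$.

A single-point member of $G$ must be $p_G$, so the proof of Lemma 6 is unchanged. In Lemma 5 the diameter bound becomes $4t_i$, and $k<|S_{i-1}|$ again implies $O_k>t_{i-1}$. □

Many distances, such as squared Euclidean distance, satisfy only
$$d(x,z)\le K\,[d(x,y)+d(y,z)] \tag{3}$$
for some $K\ge1$. The algorithm of Lemma 6 is optimal for every $K$ at once.

**Theorem 9.** If metrics are replaced in Definition 2 by positive distances satisfying (3), the best ratio of a monotone admissible hierarchical algorithm is $2K^2(2K+1)$. The algorithm of Lemma 6 attains it.

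*Proof.* Under (3), $N_X(t)\le2Kt$, and three steps of length at most $t$ span at most $K(2K+1)t$. The proof of Lemma 5 gives the upper bound.

For the lower bound define $\phi(0)=0$, $\phi(1)=1$ and
$$\phi(n)=K\min_{0<a<n}[\phi(a)+\phi(n-a)],\qquad n\ge2.$$
By induction $\phi$ is nondecreasing, and $\phi(a+b)\le K[\phi(a)+\phi(b)]$ for all integers $a,b\ge0$. For $K\ge1$, direct comparison gives
$$\phi(2)=2K,\quad \phi(3)=K+2K^2,\quad \phi(4)=4K^2,\quad \phi(5)=3K^2+2K^3,\quad \phi(6)=2K^2+4K^3 .$$
By Theorem A there is a metric $d$ on which the algorithm has $D_k>5s$ for some $k$, where $s=O_k$. Put $g(x)=\phi(\lceil x/s\rceil)+\varepsilon x$. Then $g\circ d$ satisfies (3), and the limit of $g(D_k)/g(s)$ as $\varepsilon\to0$ is at least $\phi(6)$. □

## 3. BETWEEN-CLUSTER ALGORITHMS

Throughout this section it is assumed, for contradiction, that a between-cluster algorithm is monotone and metric admissible and has finite ratio $\rho$. Write $L(M)$ for the distance it assigns to two clusters whose matrix of between-cluster distances is $M$. All distances between distinct points will be positive.

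The first lemma is a form of the well-structured admissibility of reference (1).

**Lemma 10.** Suppose the data are partitioned into $k$ parts, with every distance within a part smaller than every distance between parts. Then the algorithm's $k$-clustering is this partition.

*Proof.* Transform the distances within parts into $[1,2]$, and the others into $[R,R+1]$, where $R>2\rho$. The result is a metric with $O_k\le2$. Hence $D_k<R$, and each of the $k$ clusters lies in one part. □

**Lemma 11.** $L(M)$ is an entry of $M$, and $L(g\circ M)=g(L(M))$ for every monotone transformation $g$.

*Proof.* Let $M$ be indexed by $A\times B$, and let $v>0$. Add two points $x,y$ with $d(x,y)=v$. Make the distances within $A$ and within $B$ smaller than $v$ and all entries of $M$. Make the distances from $x$ and $y$ to $A\cup B$ larger than all of these.

By Lemma 10 the four-clustering is $\{A,B,\{x\},\{y\}\}$ and the two-clustering is $\{A\cup B,\{x,y\}\}$. At the four-cluster stage the algorithm must therefore combine $A,B$ if $L(M)<v$, and $x,y$ if $L(M)>v$. When $v$ is below or above all entries of $M$, Lemma 10 also determines the three-clustering. It follows that $L(M)$ lies between the least and greatest entries. Monotone admissibility gives
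$$L(M)>v\ \Rightarrow\ L(g\circ M)\ge g(v),\qquad L(M)<v\ \Rightarrow\ L(g\circ M)\le g(v). \tag{4}$$

Suppose $L(M)$ lies strictly between two consecutive entries. Choose $v<L(M)$ in the same gap, and choose $g$ fixing all entries with $g(v)>L(M)$. This contradicts (4), so $L(M)$ is an entry.

Likewise $L(g\circ M)=g(\mu)$ for some entry $\mu$. If $\mu\ne L(M)$, any $v$ strictly between them contradicts (4). □

**Definition 12.** Let $Q$ be a nonempty proper subset of a finite label set $B$. Say that $Q$ *carries* $B$ if the following holds for every $C$ disjoint from $B$: whenever the $Q\times C$ entries of a $B\times C$ matrix are smaller than all its other entries, $L$ selects one of these smaller entries.

The *depth* of $B$ is the largest $m$ for which there are nonempty sets $B_0\subsetneq\dots\subsetneq B_m=B$ such that each $B_i\setminus B_{i-1}$ carries $B_i$.

Metric admissibility is used only in the next lemma.

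**Lemma 13.** Let $Q$ be a nonempty proper subset of $B$. Suppose that, for some $A\times B$ matrix $M$, the value $L(M)$ is smaller than every entry in $A\times(B\setminus Q)$. Then $Q$ carries $B$.

*Proof.* Let $M'$ be a $B\times C$ matrix as in Definition 12. Suppose first that $C$ is disjoint from $A$. By Lemma 11, $M$ and $M'$ may be transformed separately. Arrange the distances on $A\cup B\cup C$ as follows.

- Entries of $M$ not exceeding $L(M)$ lie in $[10,11]$, and its other entries lie in $[12,13]$.
- The $Q\times C$ entries of $M'$ lie in $[19,20]$, and its other entries lie in $(21,22]$.
- All distances from $A$ to $C$ are 10.
- All distances within $A$, within $B$ and within $C$ are 3.

This is a metric. Distances between any two given sets differ by at most 3, and $d(b,c)\le d(b,a)+10$ holds both for $b\in Q$ and for $b\notin Q$. The remaining triangle inequalities are immediate.

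By Lemma 10 the three-clustering is $\{A,B,C\}$. Metric admissibility gives $L(M')\le11+10$, so $L(M')$ is one of the smaller entries.

If $C$ meets $A$, first apply this case to a new single point $z$, at distance 1 from $Q$ and 2 from $B\setminus Q$. The resulting matrix satisfies the hypothesis with $\{z\}$ in place of $A$, and $\{z\}$ is disjoint from $C$. □

**Lemma 14.** Every finite label set has depth at most $2\rho$.

*Proof.* Take a chain as in Definition 12, with $m\ge1$. Put $Q_0=B_0$ and $Q_i=B_i\setminus B_{i-1}$. Place $Q_0,\dots,Q_m$ at successive positions on a line, with gaps $1<\gamma_1<\dots<\gamma_m<2$, and give distinct points of the same $Q_i$ distance $1/2$. Add $m+2$ points at distance 2 from one another and $2m+2$ from $B_m$. This is a metric.

By Lemma 10 the algorithm first forms the sets $Q_i$. Suppose it has formed $B_i$, with $Q_{i+1},\dots,Q_m$ and the added points still separate. Then $\delta(B_i,Q_{i+1})=\gamma_{i+1}$, because either $i=0$ or $Q_i$ carries $B_i$. Every other pair of clusters has only larger entries in its matrix. So $B_{i+1}$ is formed next.

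The $(m+3)$-clustering therefore contains $B_m$, whose diameter is at least $m$. The sets $Q_i$, together with one cluster holding the added points, show that $O_{m+3}\le2$. Hence $m\le2\rho$. □

Two classical results are now needed.

- *Folkman's finite unions theorem.*$^{(15)}$ If the nonempty finite sets of positive integers are colored with finitely many colors, then for every $n$ there are $n$ disjoint nonempty sets all of whose nonempty unions have the same color.
- *The theorem of Erdős and Sachs.*$^{(16)}$ There are finite regular graphs of every degree at least 2 with arbitrarily large girth. Taking a component of the bipartite double cover makes them connected and bipartite.

The example below has two crossing partitions, one compact and one favored by the algorithm, as in the example for farthest neighbor in reference (5).

**Theorem 15.** Every between-cluster algorithm which is monotone and metric admissible has infinite ratio, whatever its rule for ties.

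*Proof.* Suppose the ratio $\rho$ is finite, and choose an integer $H>2\rho$. Take a connected $2^H$-regular bipartite graph of girth greater than $2H+3$. Its sides $V$ and $W$ have the same number $k$ of vertices.

For each $v\in V$, identify the edges at $v$ with the leaves of a complete binary tree of height $H$. Link any two such edges $e,f$ with length $u(e,f)$, the height of their lowest common ancestor. Also link any two edges at the same vertex of $W$ with length 2. Let $d$ be the shortest-path metric on the set of edges defined by these links.

A chain of links of total length at most $H$, starting from an edge at $v$, stays in the ball of radius $H+1$ about $v$. That ball is a tree. This has two consequences.

(a) For edges $e,f$ at the same $v\in V$, $d(e,f)=u(e,f)$. Indeed, such a chain can pass from one branch at $v$ to another only by a link at $v$, and $u$ satisfies the triangle inequality.

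(b) For distinct $v,v'\in V$ there is an edge $f_0$ at $v'$ such that
$$d(e,f)\ge2+u(f_0,f)$$
whenever $e$ is at $v$, $f$ is at $v'$ and $d(e,f)\le H$. If such pairs exist, take $f_0$ to be the last edge on the path from $v$ to $v'$ in the ball. The chain must first reach $f_0$ by a link at its end in $W$, and (a) applies to the rest of the chain.

By Lemma 14, depth takes finitely many values. Folkman's theorem supplies one label set for each edge, these sets being disjoint and all their nonempty unions having the same depth. Replace each edge by its label set, with distance $1/2$ inside the set. By Lemma 10 the algorithm first forms these sets.

It will now be shown that the algorithm builds the $k$ binary trees level by level. Suppose that every current cluster is a subtree of height $j$ or $j+1$, where $j<H$, and that some cluster has height $j$. By (a), two sibling clusters of height $j$ are at distance $j+1$, and any other two clusters in the same tree are at distance at least $j+2$.

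Consider clusters $A$ and $B$ in different trees. If $j=0$, their distance is at least 2. Let $j\ge1$, and suppose $\delta(A,B)\le j+1$. By (b), the points of $B$ within $j+1$ of some point of $A$ lie in a subtree of height $j-1$. They therefore lie in one of the two halves of $B$, say $Q$. By Lemma 13, $Q$ carries $B$, so $B$ has greater depth than $B\setminus Q$. This contradicts the choice of the label sets.

The next merge thus combines two siblings of height $j$. By induction the $k$-clustering consists of the $k$ trees, and $D_k=H$. Grouping the edges by their ends in $W$ gives $O_k\le2$. Hence $\rho\ge H/2$, a contradiction. □

## 4. A LOCAL ALGORITHM WITH FINITE RATIO

The algorithm of Section 2 takes its thresholds from the whole data set. A local algorithm has no common sequence of thresholds, so each cluster must keep its own.

Each cluster $A$ is given a center $c_A\in A$, a height $h_A$, and a status, *open* or *closed*. A single point is closed and has height 0. Write
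$$r_A=\max_{x\in A}d(c_A,x),\qquad w_A=N_A(h_A).$$
Say that $B$ *can capture* $A$ if

1. $B$ is open, $h_A\le h_B$ and $d(c_A,c_B)\le h_B$; and
2. $A$ is closed or $r_A\le N_{A\cup B}(h_B)$.

In this case $\delta(A,B)=h_B$. If the pair is combined, the union keeps the center, height and status of $B$. Should each be able to capture the other, the captor is the one whose center has the smaller label.

If neither can capture the other, put
$$\delta(A,B)=\max\{d(c_A,c_B),\,w_A,\,w_B\}. \tag{5}$$
Combining such a pair is an *ordinary merge*. The union has height $\delta(A,B)$ and keeps the center with the smaller label. Its status is the opposite of that of the cluster which supplied the center.

Ties are resolved in favor of captures, and then in lexicographic order of the pair of center labels.

**Lemma 16.** Every cluster satisfies $r_A\le N_A(w_A)$. Consequently, if $B$ is open, $d(c_A,c_B)\le h_B$ and $w_A\le h_B$, then $B$ can capture $A$.

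*Proof.* The bound is proved by induction, together with the following property of closed clusters:

(P) Each point of $A$ is within $w_A$ of some point of $A$ which is within $h_A$ of $c_A$.

Single points satisfy (P), and (P) implies the bound.

Suppose $C=A\cup B$ is formed by an ordinary merge at height $h$. Each point of $A$ is within $N_A(w_A)\le N_C(h)=w_C$ of $c_A$, and $c_A$ is within $h$ of $c_C$. The same holds for $B$. So $C$ satisfies (P), whatever its status.

Suppose instead that $B$ captures $A$, and put $h=h_B$. The points of $B$ already satisfy the bound. For $x\in A$ there is $y\in A$ with $d(x,y)\le w_C$ and $d(y,c_A)\le h$. This follows from (P) if $A$ is closed, and otherwise one takes $y=c_A$. Since $d(c_A,c_B)\le h$, equation (1) gives $d(y,c_B)\le w_C$, and then $d(x,c_B)\le N_C(w_C)$.

For the last statement, note that $h_A\le w_A\le h_B$ and $r_A\le N_A(w_A)\le N_{A\cup B}(h_B)$. □

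**Lemma 17.** The algorithm has no inversions and is metric admissible.

*Proof.* In all cases $\delta(A,B)\ge\max\{h_A,h_B\}$, and the union has height $\delta(A,B)$. After a merge at height $h$, all old and new distances are therefore at least $h$. So there are no inversions, and all current heights are at most $h$.

For pseudo-metric data it follows that
$$\max\{d(c_A,c_B),\,h\}\le\delta(A,B)\le\max\{d(c_A,c_B),\,2h\}$$
for all current pairs. In a triangle of clusters, a side of length at most $2h$ is at most the sum of the other two. A longer side equals the distance between its centers, and the triangle inequality for $d$ applies. For metric data the lower bound shows that $\delta$ is positive. □

Call a stage *settled* if no capture is available. An available capture is always a closest pair, so ordinary merges occur only at settled stages. An ordinary merge, together with the captures that follow it, is called a *move* of the center it keeps. All merges in a move have the same height.

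**Lemma 18.** All captures in a move of $c$ are made by the cluster with center $c$.

*Proof.* Let the move have height $h$. Pairs not involving this cluster are unchanged since the preceding settled stage, so they admit no capture.

Suppose another cluster $E$ could capture it. Then $E$ is open, $h_E=h$ and $d(c,c_E)\le h$. The cluster $A$ with center $c$ before the move had $w_A\le h$, by (5). By Lemma 16, $E$ could already capture $A$ at the settled stage, a contradiction. □

Thus the cluster of a surviving center changes only through that center's own moves. These moves alternately open and close it.

**Lemma 19.** For metric data, any two clusters at a settled stage satisfy $\delta(A,B)\le16\,d(c_A,c_B)$.

*Proof.* Let the centers be $a$ and $b$, and put $s=d(a,b)$. Both have been centers from the start. Follow their clusters, denoted $A$ and $B$, through the settled stages up to the given one. At each of these stages their distance is
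$$\Delta=\max\{s,w_A,w_B\}.$$
A move of $a$ or $b$ has height at most $\Delta$, so it at most doubles $\Delta$.

Call a move of $a$ or $b$ *high* if its height is at least $s$. Before the first high move, $\Delta\le2s$. Once a high move has occurred, all later moves of $a$ and $b$ are high.

It is claimed that $\Delta\le4s$ at the end of every high opening move. By symmetry, let the first such move be made by $b$. At its end $B$ cannot capture the cluster $A_0$ of $a$, although condition 1 holds. Hence $A_0$ is open. Its opening move was not high, so $h_{A_0}<s$. Put $R=N_{A_0}(w_{A_0})$. Then
$$w_{A_0}\le R,\qquad r_{A_0}\le R,\qquad R\le4s.$$

Until $a$ opens again, its cluster is either $A_0$ or closed. Each high opening move of $b$ in this period ends without capturing that cluster. It must therefore find $A_0$ in place, and must end with
$$w_B\le N_{A_0\cup B}(h_B)<r_{A_0}\le R. \tag{6}$$
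In particular $\Delta\le4s$ after such a move.

Suppose $a$ does open again. It must first close, at a height of at least $w_{A_0}$, forming a cluster $A_1\supset A_0$ with $w_{A_1}\ge R$. Its opening move then has height $h\ge R$, and also $h\ge s$. At the end of that move $B$ is either closed, or open with $w_B<R\le h$ by (6). In either case $A$ can capture $B$, by definition or by Lemma 16. This is impossible at a settled stage. So $a$ never opens again, and the claim follows.

After the last high opening move, $a$ and $b$ make at most one move each, both closing. If there is no high opening move, the same is true from the first high move onward. Hence $\Delta\le2\cdot2\cdot4s$. □

**Theorem 20.** The algorithm of this section is local, monotone admissible, metric admissible and free of inversions. It runs in polynomial time and has ratio at most 128.

*Proof.* Each merge inside a cluster $A$ was the preferred pair among all pairs then present, and hence among those inside $A$. The center, height and status of $A$ are therefore those obtained by running the algorithm on $A$ alone. So $\delta(A,B)$ is determined by the labeled distances in $A\cup B$.

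All distances used commute with monotone transformations and are computable in polynomial time. Lemma 17 gives metric admissibility and the absence of inversions.

Let the $k$-clustering be produced during a move of height $h$. At the settled stage preceding this move there were at least $k+1$ clusters, at mutual distances of at least $h$. By Lemma 19 their centers are at least $h/16$ apart, so $O_k\ge h/16$. By Lemma 16 every cluster of the $k$-clustering has $r_A\le4h$. Thus $D_k\le8h\le128\,O_k$. □

## 5. CONCLUSIONS

Measured by worst-case cluster diameter on metric data, monotone admissibility has a positive but small cost: it raises the best ratio from $3+2\sqrt2$ to 6. Requiring in addition that the algorithm be agglomerative, metric admissible and free of inversions costs nothing further.

The poor guarantee of farthest neighbor is shared by every algorithm which satisfies both conditions and uses only between-cluster distances. A local algorithm can avoid it by also using the distances inside the two clusters. These are worst-case statements, and no claim is made about performance on typical data.

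Two questions remain. The best ratio of a local algorithm satisfying both conditions has been located only between 6 and 128, and no attempt was made to optimize the upper bound. It is also not settled here whether Theorem 15 holds without metric admissibility.
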